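# Which families of groups preserve fast rates in multi-group learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each group in a multi-group classification problem satisfies the usual Bernstein condition, so that it could be learned alone at rate $1/n$. Sun, Chzhen, Ganassali and Stoltz (2026) exhibited two such groups on which a common classifier is limited to the rate $1/\sqrt n$. We determine what happens for every finite family of groups. The fast rate survives if and only if each covered point lies in a smallest group. Its constant is then given, up to factors logarithmic in the number of groups, by a flow parameter of the inclusion order, which we call the congestion. The congestion equals one for hierarchies, may be linear in the number of groups, and is exponential in the number of attributes for conjunctions. The upper bound is achieved by an adaptive strategy in which groups delegate weight to their subgroups. The lower bound is built from the dual of the flow problem.

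## 1. Introduction

A classifier deployed on several overlapping populations should be about as accurate on each of them as the best model for that population. Rothblum and Yona (2021) formalized this requirement as multi-group learning. For slow rates it is inexpensive: using sleeping experts (Freund et al., 1997; Blum and Lykouris, 2020), Tosh and Hsu (2022) showed that the number of groups enters only through its logarithm. The same holds for fast rates under realizability (see also Ardeshir et al., 2026; Okoroafor, 2026).

Sun et al. (2026) obtained fast rates beyond realizability under a Master condition, which is a Bernstein inequality for all mixtures of sleeping experts. This condition is demanding. Applied to a mixture of two experts, it implies that the best classifier of a group is also best on each of its subgroups. It thus excludes a situation that motivates multi-group learning, namely a subpopulation that is better served by another model.

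The classical Bernstein condition (Bartlett and Mendelson, 2006), imposed on each group separately, allows this situation. Sun et al. (2026, Section 4) showed that it does not give fast rates for the two groups $\{a,c\}$ and $\{b,c\}$. We ask which feature of this family is responsible, and what the classical condition gives for other families.

### 1.1 The problem

Let $(X,Y)$ take values in $\mathcal X\times\{0,1\}$, let $\mathcal F$ be a finite class of classifiers, and let $\mathcal G$ be a family of $M\ge2$ nonempty measurable subsets of $\mathcal X$. A randomized classifier is a map $q:\mathcal X\to[0,1]$. We write $P(g)=\mathbb P(X\in g)$ and
$$L_g(q)=\mathbb E\big[\mathbf 1\{X\in g\}\,|q(X)-Y|\big],\qquad D_g(f,f')=\mathbb P\big(X\in g,\ f(X)\ne f'(X)\big).$$
Let $f_g^\star$ minimize $L_g$ over $\mathcal F$, and set $\Delta_g(q)=L_g(q)-L_g(f^\star_g)$. The conditional excess risk on $g$ is $\mathcal E_g(q)=\Delta_g(q)/P(g)$.

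**Definition 1.** For $\gamma\ge1$, group $g$ is *$\gamma$-Bernstein* if $D_g(f,f_g^\star)\le\gamma\,\Delta_g(f)$ for all $f\in\mathcal F$.

This is the expert-wise condition of Sun et al. (2026). Under it, empirical risk minimization (ERM) on $g$ alone achieves $\Delta_g$ of order $\gamma\log|\mathcal F|/n$. Our question is the following.

> If all groups are $\gamma$-Bernstein, for which families $\mathcal G$ can one classifier achieve the rate $\gamma/n$ on all of them, and at what price?

**Notation.** We let $H=\log_2M$ and $\mathcal G_x=\{g\in\mathcal G:x\in g\}$. Points with the same nonempty $\mathcal G_x$ form a *region*, and $N$ is the number of regions. In combinatorial statements, $x$ ranges over one representative per region, and a *measure on $g$* is a nonnegative measure on the representatives in $g$. The *depth* of $\mathcal G$ is the largest size of a chain for inclusion. The family is *laminar* if any two groups are nested or disjoint. The letters $c,C$ denote positive universal constants.

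### 1.2 Outline and contributions

**A dichotomy.** Call $\mathcal G$ a *base* if each nonempty $\mathcal G_x$ has a smallest element. Equivalently, $\mathcal G$ is a base of a topology on its union. Families closed under nonempty intersections are examples. We prove that the minimax rate is $1/n$ for bases and $1/\sqrt n$ for all other families.

**The price for every family.** Section 2 defines the congestion $\kappa(\mathcal G)$, which is finite exactly for bases. Sections 3 and 4 show that the minimax value of $\max_g\Delta_g$ lies between
$$c\,\frac{\kappa(\mathcal G)\,\gamma}{n\log M}\qquad\text{and}\qquad C\,\frac{\kappa(\mathcal G)\,\gamma\log^2M}{n}$$
for classes of size polynomial in $M$ and constant confidence. The lower bounds, including the one in the dichotomy, require $\gamma$ and $n$ above thresholds given in Theorem 8. The strategy behind the upper bound does not know $\gamma$, and it keeps the slow rate when the condition fails.

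**Related work.** Deng and Hsu (2024) exploit laminar structure to obtain deterministic predictors at the slow rate. Bergam, Deng and Hsu (2026) show that the price of multi-group learning can be linear in $M$ in the transductive model, while it is polylogarithmic in the realizable statistical model. Our results show that polynomial prices arise with i.i.d. data once realizability is weakened to Definition 1. Hanashiro, Shetty and Jaillet (2026) find another obstacle to fast rates, for several sources that share a Bayes classifier.

## 2. The congestion of a family of groups

If $m\subsetneq g$, then replacing $f_g^\star$ by $f_m^\star$ on $m$ lowers the risk by at least $D_m(f_g^\star,f_m^\star)/\gamma$. A disagreement between nested groups therefore comes with a gain that can pay for its variance. Gains of this kind also drive the fast rates of Bousquet and Zhivotovskiy (2021), where they come from abstention. Here, disagreements between non-nested groups must be routed through nested pairs, and no group can give away more weight than it holds.

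An *arc* is a pair $(g,m)$ of groups with $m\subsetneq g$.

**Definition 2.** For $w\in\mathbb R_+^{\mathcal G}$, a *$w$-flow* is a nonnegative vector $\theta$ indexed by the arcs such that, for all $g\in\mathcal G$ and $x\in g$,
$$\sum_{m\ni x}\theta_{g,m}\le w_g+\sum_h\theta_{h,g}.\tag{1}$$

A *cut* is a pair $(x,A)$ with $A\subseteq\mathcal G_x$. Its *sides* are $A$ and $\mathcal G_x\setminus A$, and it *splits* $\mathcal S\subseteq\mathcal G$ if both sides meet $\mathcal S$. An arc *crosses* the cut if it has one end in each side. We write $\theta(x,A)$ for the total flow on the crossing arcs.

**Definition 3.** The *congestion* $\kappa=\kappa(\mathcal G)\in[1,\infty]$ is the least $k\ge1$ such that every $\mathcal S\subseteq\mathcal G$ admits a $\mathbf 1_{\mathcal S}$-flow $\theta$ with
$$\|\theta\|_1\le k|\mathcal S|\qquad\text{and}\qquad\theta(x,A)\ge1/k\ \text{ for all cuts that split }\mathcal S.$$

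The first requirement limits the accumulation of estimation errors. The second ensures that every disagreement produces a gain. When $\kappa$ is finite, it is attained by compactness.

**Proposition 4.** *The congestion is finite if and only if $\mathcal G$ is a base, and then $\kappa\le N\le M$. For every $M\ge4$, some intersection-closed family has $\kappa\ge M-2$.*

**Proposition 5.**

1. *Laminar families have $\kappa=1$. If every group is a disjoint union of at most $r$ members of a fixed laminar subfamily of $\mathcal G$, then $\kappa\le\sqrt{2r}$.*
2. *Let $E$ be a set of unordered pairs from $\mathcal S\subseteq\mathcal G$, each equal to $\mathcal G_x\cap\mathcal S$ for some $x$. Then $\kappa\ge\sqrt{|E|/|\mathcal S|}$.*

Appendix A proves both propositions and derives the following values.

| Family | Congestion |
|---|---|
| Laminar | $1$ |
| Intervals of an attribute with $a$ ordered values | $O(\sqrt{\log a})$ |
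| Rows, columns and cells of an $a\times a$ table | between $\sqrt{a/2}$ and $\sqrt{2a}$ |
| Rows and columns only, $a\ge2$ | $\infty$ |
| Conjunctions of literals on $d$ binary attributes, $d$ even | between $2^{(d-2)/4}$ and $2^{(d+1)/2}$ |

## 3. Fast rates by delegation: upper bounds on excess risk

We first pass from subfamilies to arbitrary weights.

**Lemma 6.** *If $\kappa<\infty$, every $w\in\mathbb R_+^{\mathcal G}$ admits a $w$-flow $\theta$, measurable in $w$, such that $\|\theta\|_1\le\kappa\|w\|_1$ and, for all cuts,*
$$\min\{w(A),\,w(\mathcal G_x\setminus A)\}\le9\kappa H\,\theta(x,A).$$

The strategy takes two blocks of $n$ i.i.d. observations and a confidence level $\delta\in(0,1)$. Set $\varepsilon=\log(18M|\mathcal F|^2/\delta)/n$.

*Step 1: One classifier per group.* Hats denote empirical quantities on the first block. Let $\hat f_g$ minimize $\hat L_g$ over $\mathcal F$. Let $\hat\gamma$ be the least $b\ge1$ such that, for all $f$ and $g$,
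$$\hat D_g(f,\hat f_g)\le b\big(\hat L_g(f)-\hat L_g(\hat f_g)\big)+b^2\varepsilon.$$
Define the learning rates
$$\eta=\frac1{152\,\kappa H\hat\gamma},\qquad\eta_g=\max\Bigg\{\eta,\ \sqrt{\frac{\varepsilon}{\hat P(g)+4\varepsilon}}\Bigg\}\le\frac12.$$
Group $g$ is *heavy* if $\eta_g=\eta$, and *light* otherwise.

*Step 2: Aggregation with delegation.* Let $(X_t,Y_t)_{t\le n}$ be the second block, and let $U_{0,g}=1$. At round $t$, set $w_g=\eta_gU_{t-1,g}$ and $v_g=w_g\mathbf 1\{g\text{ is heavy}\}$. Take the $v$-flow $\theta$ of Lemma 6 and define
$$q_t(x)=\frac1{w(\mathcal G_x)}\sum_{g\ni x}\Big(w_g+\sum_h\theta_{h,g}-\sum_{m\ni x}\theta_{g,m}\Big)\hat f_g(x).\tag{2}$$
This is a convex combination: the coefficients are nonnegative by (1), and the flow terms cancel in their sum. Outside all groups, set $q_t=0$. Then update
$$r_{t,g}=\mathbf 1\{X_t\in g\}\big(|q_t(X_t)-Y_t|-|\hat f_g(X_t)-Y_t|\big),\qquad U_{t,g}=\frac{U_{t-1,g}}{1-\eta_gr_{t,g}}.$$
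The output is $\hat q=\frac1n\sum_tq_t$.

Aggregating group-wise ERMs goes back to Tosh and Hsu (2022). The update is a variant of Prod with several learning rates (Gaillard et al., 2014), and the second-order online-to-batch argument is in the spirit of Wintenberger (2017). The new ingredient is the flow in (2).

**Theorem 7 (Upper bound).** *Let $\kappa<\infty$. For every distribution, with probability at least $1-\delta$, all groups satisfy $\mathcal E_g(\hat q)\le C\sqrt{\varepsilon/P(g)}$. If all groups are $\gamma$-Bernstein, then on the same event they also satisfy*
$$\mathcal E_g(\hat q)\le C\,\kappa H\,\frac{\gamma\log(M|\mathcal F|/\delta)}{n\,P(g)}.$$

**Proof sketch.** Without delegation, the weighted regret $\sum_gw_gr_{t,g}$ is zero. With it, its expectation decreases in proportion to $\sum\theta_{g,m}D_m(\hat f_g,\hat f_m)$. At each point, the predictions of the $\hat f_g$ define a cut, so Lemma 6 bounds the second-order terms by the same sum. Hence $\sum_gU_{t,g}$ grows slowly, although $\eta$ does not vanish with $n$. The full proof is in Appendix B. ∎

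## 4. Lower bounds on excess risk for every family

In this section each region is infinite and singletons are measurable. This holds, for instance, when the groups depend on a few attributes and $X$ also contains an unrestricted real feature.

**Theorem 8 (Lower bound).** *There are $n_0,c_0>0$, depending only on $\mathcal G$, with the following property. Let $\gamma\ge16\max\{H,\operatorname{depth}(\mathcal G)\}$ and $n\ge n_0\gamma^2$. There is a class $\mathcal F$ with $|\mathcal F|\le400M^4$ such that, for every possibly randomized learner $\hat q$ using $n$ observations, there exist a distribution and a group $h$ for which:*

- *all groups have positive probability and are $\gamma$-Bernstein;*
- *with probability at least $1/3$,*
$$\Delta_h(\hat q)\ge\begin{cases}c\,\kappa\gamma/(nH)&\text{if }\mathcal G\text{ is a base},\\[2pt] c_0/\sqrt n&\text{otherwise.}\end{cases}$$

**Proof sketch.** If no flow achieves congestion $k$, linear programming duality provides a distribution on cuts and a multiplier for each constraint. The cuts become points where the best classifiers disagree and the labels are nearly balanced. The multipliers of (1) become errors of these classifiers, which restore the Bernstein condition up to an additive term. We remove that term by giving each best classifier a small advantage that the learner cannot locate. A testing argument concludes. The full proof is in Appendix C. ∎

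The second case is matched by the slow rate of Tosh and Hsu (2022). Theorems 7 and 8 thus give the results announced in Section 1.2. For example, conjunctions on $d$ attributes have $M=3^d$ and depth $d+1$. For $\gamma\ge Cd$, their fast rate is $2^{\Theta(d)}\gamma/n$, whereas the family contributes only $\sqrt{d/n}$ to the slow rate.

## 5. Extensions

**When only some groups satisfy the condition.** Theorem 7 uses the condition on all groups. One may instead want a fast rate on each Bernstein group, whatever happens on the others. This is possible for fewer families.

**Proposition 9.** *If $\mathcal G$ is laminar, there is a learner such that, with probability at least $1-\delta$, each group $g$ that is $\gamma_g$-Bernstein satisfies $\Delta_g(\hat q)\le C\gamma_g\varepsilon$. If $\mathcal G$ is not laminar, no learner guarantees a rate $o(1/\sqrt n)$ on all its $6$-Bernstein groups.*

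The learner is the tree algorithm of Deng and Hsu (2024) with a variance-sensitive threshold. The negative part follows directly from the example of Sun et al. (2026). See Appendix D.

**What remains open.** Our bounds for bases differ by a factor of order $\log^3M$, and Theorem 8 does not cover small values of $\gamma$. We treat only the binary loss, and we do not address the cost of computing the flows.

---

## Appendix A. Proofs of the results of Section 2

We use the following observation twice.

$(\ast)$ *If a $\mathbf 1_{\mathcal S}$-flow has $\theta_{g,m}>0$, then $g$ is contained in a member of $\mathcal S$.*

Indeed, by (1), either $g\in\mathcal S$ or $g$ receives flow from a strictly larger group, and we may iterate.

**Proof of Proposition 4.** If $\mathcal G$ is not a base, some $\mathcal G_x$ has distinct minimal elements $g_1,g_2$. Let $\mathcal S=\{g_1,g_2\}$. An arc crossing $(x,\{g_1\})$ has the form $(g,g_1)$, and such a $g$ is contained in neither $g_1$ nor $g_2$. By $(\ast)$ it carries no flow, so $\kappa=\infty$.

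If $\mathcal G$ is a base, let $m(x)$ be the smallest element of $\mathcal G_x$. It determines $\mathcal G_x$, so there are exactly $N$ such groups and $N\le M$. Given $\mathcal S$, put flow $1/N$ on every arc from a member of $\mathcal S$ to one of these groups. Then (1) holds and $\|\theta\|_1\le|\mathcal S|$. A cut at $x$ that splits $\mathcal S$ separates $m(x)$ from some member of $\mathcal S$, so it is crossed by flow at least $1/N$.

Finally, take disjoint nonempty sets $R_0,\dots,R_{M-2}$. The groups are $R_0$, the sets $g_i=R_0\cup R_i$ for $i\ge1$, and their union $g$. Let $\mathcal S=\mathcal G$. Points of $R_i$ belong only to $g$ and $g_i$, which forces $\theta_{g,g_i}\ge1/\kappa$. Constraint (1) for $g$ at a point of $R_0$ gives $(M-2)/\kappa\le1$. ∎

**Proof of Proposition 5.** (1) If $\mathcal G$ is laminar, put unit flow on the edges of the inclusion forest of $\mathcal S$. Children are disjoint, so (1) holds. There are at most $|\mathcal S|$ edges, and the members of $\mathcal S$ containing $x$ form a path. Hence $\kappa=1$.

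In general, let $k=\sqrt{2r}$. Decompose each member of $\mathcal S$ into pieces, leaving members of the laminar subfamily whole, and let $\mathcal S'$ be the set of all pieces. Put flow $1/k$ on the arcs from each decomposed group to its pieces, and on the edges of the inclusion forest of $\mathcal S'$. Each piece belongs to $\mathcal S$ or receives at least $1/k$, so (1) holds. The total flow is at most $2r|\mathcal S|/k=k|\mathcal S|$. The pieces containing $x$ form a path, and each member of $\mathcal S\cap\mathcal G_x$ lies on it or is joined to it. Every splitting cut is therefore crossed.

(2) Take the flow for $\mathcal S$ from Definition 3. Let $\{g,h\}=\mathcal G_x\cap\mathcal S$, with names chosen so that $h\not\subseteq g$. The cut at $x$ with $A=\{m\in\mathcal G_x:m\subseteq g\}$ splits $\mathcal S$. A crossing arc $(u,m)$ has $x\in m\subseteq g$ and $u\not\subseteq g$. If it carries flow, then $u\subseteq h$ by $(\ast)$. The members of $\mathcal S$ containing $m$ are then exactly $g$ and $h$. Distinct pairs thus use distinct arcs, and $|E|/\kappa\le\|\theta\|_1\le\kappa|\mathcal S|$. ∎

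**The examples.** For the upper bounds, split intervals into $O(\log a)$ dyadic intervals, rows and columns into cells, and conjunctions into full assignments. For the lower bounds, let $\mathcal S$ consist of the $2a$ rows and columns, with $|E|=a^2$. Conjunctions contain such a table with $a=2^{d/2}$: rows fix the first half of the attributes, and columns fix the second half. Rows and columns alone do not form a base.

## Appendix B. Proofs of the upper bounds of Section 3

### B.1 Proof of Lemma 6

Fix a flow $\theta^{\mathcal S}$ as in Definition 3 for each $\mathcal S$, with $\theta^\emptyset=0$. Let $\zeta_g\in[1,M]$ be independent variables with $\mathbb P(\zeta_g\ge z)=1/z$ for $z\in[1,M]$. Their mean is $1+\log M$. Define
$$\mathcal S_u=\{g:w_g\zeta_g\ge u\},\qquad\theta=\frac1{1+\log M}\,\mathbb E\int_0^\infty\theta^{\mathcal S_u}\,du.$$
We have $\mathbb E\int_0^\infty\mathbf 1_{\mathcal S_u}du=(1+\log M)w$. By linearity, $\theta$ is a $w$-flow with $\|\theta\|_1\le\kappa\|w\|_1$.

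Let $B\subseteq\mathcal G$ and $0<u\le w(B)/2$. We claim that $\mathcal S_u$ meets $B$ with probability at least $1-1/e$. This is clear if some $g\in B$ has $w_g\ge u$. Otherwise, the members of $B$ with $w_g\ge u/M$ have total weight at least $u$, and each belongs to $\mathcal S_u$ independently with probability $w_g/u$. The claim follows.

The two sides of a cut are sampled independently, so
$$\theta(x,A)\ge\frac{(1-1/e)^2}{2\kappa(1+\log M)}\min\{w(A),w(\mathcal G_x\setminus A)\}.$$
We conclude with $1+\log M\le1.7H$. ∎

### B.2 The first block

Bernstein's inequality states that, for i.i.d. variables $Z_i\in[-1,1]$, the empirical mean is within $\sqrt{2\varepsilon\,\mathbb EZ_1^2}+\varepsilon$ of its expectation with probability at least $1-2e^{-n\varepsilon}$. We apply it to the loss differences on each group, to their absolute values, and to the group indicators. These are at most $3M|\mathcal F|^2$ variables.

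We obtain an event $\Omega$ of probability at least $1-\delta/3$ on which, for all $g,f,f'$ and $b\ge1$, writing $D=D_g(f,f')$,
$$\big|\hat L_g(f)-\hat L_g(f')-L_g(f)+L_g(f')\big|\le\sqrt{2\varepsilon D}+\varepsilon\le\frac D{2b}+2b\varepsilon,\tag{3}$$
$$D\le2\hat D+4\varepsilon,\qquad\hat D\le\tfrac32D+2\varepsilon.\tag{4}$$
The inequalities (4) also hold for $P(g)$ and $\hat P(g)$.

**Lemma 10.** *On $\Omega$, for all $g$ and $f$,*
$$L_g(f)-L_g(\hat f_g)\ge\frac{D_g(f,\hat f_g)}{4\hat\gamma}-7\hat\gamma\varepsilon.\tag{5}$$
*If $g$ is $\gamma$-Bernstein, then with $u=\hat L_g(f)-\hat L_g(\hat f_g)$,*
$$D_g(f,f_g^\star)\le2\gamma u+4\gamma^2\varepsilon,\qquad\hat D_g(f,\hat f_g)\le3\gamma u+14\gamma^2\varepsilon.\tag{6}$$
*In particular, $\hat\gamma\le4\gamma$ if all groups are $\gamma$-Bernstein.*

**Proof.** Let $D=D_g(f,\hat f_g)$. By (4), the definition of $\hat\gamma$, and (3) with $b=2\hat\gamma$,
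$$D\le2\hat\gamma u+6\hat\gamma^2\varepsilon\le2\hat\gamma\big(L_g(f)-L_g(\hat f_g)\big)+D/2+14\hat\gamma^2\varepsilon.$$
This gives (5).

Now let $D=D_g(f,f_g^\star)$. Since $\hat L_g(f)-\hat L_g(f_g^\star)\le u$, Definition 1 and (3) with $b=\gamma$ give $D\le\gamma u+D/2+2\gamma^2\varepsilon$. This is the first part of (6). Applying it to both $f$ and $\hat f_g$, the triangle inequality gives $D_g(f,\hat f_g)\le2\gamma u+8\gamma^2\varepsilon$. The second part follows from (4). ∎

### B.3 Proof of Theorem 7

We condition on a first block in $\Omega$. Let $\Phi_t=\sum_gU_{t,g}$, and let $\mathbb E_{t-1}$ be the expectation given the rounds before $t$.

*Step 1: First-order term.* Fix a round. Write $x=X_t$, $\ell_g=|\hat f_g(x)-Y_t|$ and $\ell=|q_t(x)-Y_t|$. The loss is affine in the prediction, so (2) gives
$$\sum_gw_gr_{t,g}=\sum_{(g,m)}\theta_{g,m}\mathbf 1\{x\in m\}(\ell_m-\ell_g).\tag{7}$$
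Let $V=\sum_{(g,m)}\theta_{g,m}D_m(\hat f_g,\hat f_m)$. Apply (5) on $m$ with $f=\hat f_g$, and use $\|\theta\|_1\le\kappa\eta\Phi_{t-1}$. This yields
$$\mathbb E_{t-1}\sum_gw_gr_{t,g}\le-\frac V{4\hat\gamma}+7\hat\gamma\varepsilon\|\theta\|_1\le-\frac V{4\hat\gamma}+\varepsilon\Phi_{t-1}.\tag{8}$$

*Step 2: Second-order term.* Let $A=\{g\in\mathcal G_x:\ell_g=1\}$, so that $\mathbb E_{t-1}\theta(x,A)=V$. Choose $b\in\{0,1\}$ minimizing $s=\sum_{g\ni x}v_g|\ell_g-b|$. Lemma 6 gives $s\le9\kappa H\theta(x,A)$. Let $w^\circ(x)$ be the total weight of the light groups containing $x$. By (7),
$$w(\mathcal G_x)\,|\ell-b|\le s+w^\circ(x)+\theta(x,A).$$
Since $r_{t,g}^2\le|\ell-b|+|\ell_g-b|$ for $g\ni x$, we get
$$\sum_gv_gr_{t,g}^2\le2s+\theta(x,A)+w^\circ(x)\le19\kappa H\,\theta(x,A)+w^\circ(x).$$
Light groups satisfy $\eta\le\eta_g$, and $\eta_g^2P(g)\le2\varepsilon$ by (4). Therefore
$$2\,\mathbb E_{t-1}\sum_g\eta_gw_gr_{t,g}^2\le38\eta\kappa HV+4\sum_{g\text{ light}}\eta_g^2P(g)U_{t-1,g}\le\frac V{4\hat\gamma}+8\varepsilon\Phi_{t-1}.\tag{9}$$

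*Step 3: From the potential to the risk.* For $|u|\le1/2$ we have $(1-u)^{-1}\le1+u+2u^2$. Adding (8) and (9) gives $\mathbb E_{t-1}\Phi_t\le(1+9\varepsilon)\Phi_{t-1}$, hence $\mathbb E\Phi_n\le Me^{9n\varepsilon}$. Moreover, since $e^u(1-u)\le1$, the process
$$Z_{t,g}=U_{t,g}^{-1}\exp\Big(\eta_g\sum_{j\le t}\mathbb E_{j-1}r_{j,g}\Big)$$
is a nonnegative supermartingale starting at $1$.

Recall that $3M/\delta\le e^{n\varepsilon}$. By Markov's inequality, with probability at least $1-2\delta/3$, we have $\Phi_n\le e^{10n\varepsilon}$ and $Z_{n,g}\le e^{n\varepsilon}$ for all $g$. On this event,
$$L_g(\hat q)-L_g(\hat f_g)=\frac1n\sum_t\mathbb E_{t-1}r_{t,g}\le\frac{11\varepsilon}{\eta_g}.$$

For the fast rate, (5) with $f=f_g^\star$ gives $\Delta_g(\hat f_g)\le7\hat\gamma\varepsilon$. Using $\eta_g\ge\eta$ and $\hat\gamma\le4\gamma$, we obtain $\Delta_g(\hat q)\le C\kappa H\gamma\varepsilon$.

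For the slow rate, (3) gives $\Delta_g(\hat f_g)\le\sqrt{2\varepsilon P(g)}+\varepsilon$, and (4) gives $\varepsilon/\eta_g\le\sqrt{\varepsilon(3P(g)/2+6\varepsilon)}$. This proves the claim when $P(g)\ge\varepsilon$. Otherwise it follows from $\mathcal E_g\le1$. ∎

## Appendix C. Proof of the lower bound of Section 4

### C.1 The dual of the flow problem

A *$k$-obstruction* consists of:

- a nonempty subfamily $\mathcal S$;
- for each $h\in\mathcal S$, a probability $\pi_h$ on the cuts $(x,A)$ that split $\mathcal S$ and satisfy $A\cap\mathcal S=\{h\}$;
- for each $g\in\mathcal G$, a measure $\mu_g$ on $g$.

Writing $d_{g,m}=\sum_{h\in\mathcal S}\pi_h(\text{cuts crossed by }(g,m))$, we require
$$d_{g,m}\le\mu_g(m)-\mu_m(m)+\frac{4H}{k^2}\ \text{ for all arcs},\qquad\frac1{|\mathcal S|}\sum_{h\in\mathcal S}\mu_h(h)\le\frac{4H}k.\tag{10}$$

**Lemma 11.** *A $k$-obstruction exists whenever $1\le k<\kappa$. If $\mathcal G$ is not a base, the same obstruction works for all $k$.*

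**Proof.** *Duality.* Let $\mathcal S_0$ violate Definition 3 at $k$. The $\mathbf 1_{\mathcal S_0}$-flows with $\|\theta\|_1\le k|\mathcal S_0|$ form a nonempty compact polytope. By the minimax theorem, there is a probability $\pi$ on the cuts splitting $\mathcal S_0$ such that $\sum\theta_{g,m}d^0_{g,m}<1/k$ on this polytope, where $d^0_{g,m}=\pi(\text{cuts crossed by }(g,m))$.

Attach multipliers $\mu^0_g(x)\ge0$ to (1) and $\tau\ge0$ to the bound on $\|\theta\|_1$. By linear programming duality, they can be chosen so that
$$d^0_{g,m}\le\mu^0_g(m)-\mu^0_m(m)+\tau,\qquad\sum_{g\in\mathcal S_0}\mu^0_g(g)+k|\mathcal S_0|\tau<\frac1k.$$

*Selection of $\mathcal S$.* Let $F(\mathcal S)=\pi(\text{cuts splitting }\mathcal S)$. Choose a nonempty $\mathcal S\subseteq\mathcal S_0$ maximizing $F(\mathcal S)|\mathcal S|^{-1/H}$. Since $F(\mathcal S_0)=1$, we have $F(\mathcal S)\ge M^{-1/H}=1/2$, and so $|\mathcal S|\ge2$.

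For $h\in\mathcal S$, let $\mathcal C_h$ be the set of cuts that split $\mathcal S$ but not $\mathcal S\setminus\{h\}$. By maximality,
$$\pi(\mathcal C_h)\ge F(\mathcal S)\Big(1-\big(1-1/|\mathcal S|\big)^{1/H}\Big)\ge\frac1{2H|\mathcal S|}.$$
A cut in $\mathcal C_h$ has a side that meets $\mathcal S$ exactly in $\{h\}$, so each cut lies in at most two sets $\mathcal C_h$. Let $\pi_h$ be $\pi$ conditioned on $\mathcal C_h$, with the sides exchanged where needed so that $h\in A$. Then $d_{g,m}\le4H|\mathcal S|\,d^0_{g,m}$, and (10) holds with $\mu_g=4H|\mathcal S|\,\mu_g^0$.

*Families that are not bases.* Let $\mathcal S$ consist of two minimal elements of some $\mathcal G_x$, and let $\pi_h$ be the point mass at $(x,\{h\})$. Let $\mu_g$ be the unit mass at $x$ if $g\in\mathcal G_x\setminus\mathcal S$, and zero otherwise. Every arc satisfies $d_{g,m}=\mathbf 1\{m\in\mathcal S\}=\mu_g(m)-\mu_m(m)$, so (10) holds for all $k$. ∎

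### C.2 Measures that separate nested groups

The next lemma will absorb the additive term in (10). Its bound does not involve the depth.

**Lemma 12.** *There are measures $\nu_g$ on $g$ such that $\nu_g(g)\le2H$ for all groups and $\nu_m(m)\ge\nu_g(m)+1$ for all arcs $(g,m)$.*

**Proof.** Define $\Psi_g(\nu)=\sum_{h\in\mathcal G,\,h\subseteq g}2^{\nu(h)}$. Let $\nu_g$ maximize $\nu(g)$ among the measures on $g$ with $\Psi_g(\nu)\le M^2$. This set contains zero and is compact, because its elements satisfy $\nu(g)\le2H$. Every maximizer has $\Psi_g=M^2$, since otherwise mass could be added.

The numbers $\lambda_h=2^{\nu_g(h)}/M^2$, for $h\subseteq g$, thus form a probability. Its base-2 entropy is $2H-\sum_h\lambda_h\nu_g(h)$ and is at most $H$. Hence $\sum_h\lambda_h\nu_g(h)\ge H$.

Fix an arc $(g,m)$ and suppose that $\Psi_m(\nu_g)>M^2/2$. Take $x\in g\setminus m$, so that $\sum_{h\ni x}\lambda_h<1/2$. The measures $\nu^u=(1-u)\nu_g+u\,\nu_g(g)\delta_x$ all have the same mass, and
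$$\frac{d}{du}\log_2\Psi_g(\nu^u)\Big|_{u=0}=\nu_g(g)\sum_{h\ni x}\lambda_h-\sum_h\lambda_h\nu_g(h)<H-H=0.$$
For small $u>0$, the measure $\nu^u$ is then a maximizer with $\Psi_g<M^2$, a contradiction.

Therefore $\Psi_m(\nu_g)\le M^2/2$. Restricting $\nu_g$ to $m$ and adding a unit mass in $m$ gives a feasible measure for $m$, of mass $\nu_g(m)+1$. ∎

### C.3 Proof of Theorem 8

Fix a $k$-obstruction with $k\ge320H$. The value of $k$ is chosen in Step 5.

*Step 1: Construction.* Set
$$\beta=\frac{320H}{\gamma k}\le\frac1\gamma,\quad p=\frac1{600\,n\beta^2},\quad\beta'=\frac{8H}\gamma\le\frac12,\quad p'=\frac{4p}{k^2},\quad K=400M^3.$$
Let $\rho=(\gamma+1)/(\gamma-1)$. The assumption on $\gamma$ gives $\rho^{\operatorname{depth}(\mathcal G)}\le2$. Let $\operatorname{ht}(g)$ be the largest number of arcs in a directed path from $g$, and set $\mu'_g=\rho^{\operatorname{ht}(g)}\mu_g\le2\mu_g$.

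The classifiers $f_{g,i}$ are indexed by $g\in\mathcal G$ and $i\in\{1,\dots,K\}$. The distributions $\mathbf P_{h,a}$ are indexed by $h\in\mathcal S\cup\{0\}$ and $a\in\{1,\dots,K\}^{\mathcal G}$. They are supported on the distinct points below, each placed in the region of the $x$ in its name. All classifiers vanish elsewhere.

| Point | Mass | $\mathbb P(Y=1\mid\text{point})$ | $f_{g,i}=1$ if and only if |
|---|---|---|---|
| contested $(h',x,A)$, $h'\in\mathcal S$ | $p\,\pi_{h'}(x,A)$ | $\frac{1+\beta}2$ if $h'=h$, else $\frac{1-\beta}2$ | $g\in A$ |
| penalty $(m,x)$, $m\in\mathcal G$ | $2p\,\mu'_m(x)/\gamma$ | $0$ | $g=m$ |
| hidden $(m,j,x)$, $m\in\mathcal G$, $j\le K$ | $p'\nu_m(x)$ | $\frac{1+\beta'}2$ if $j=a_m$, else $\frac{1-\beta'}2$ | $(g,i)=(m,j)$ |
| guard $x$ | $(1-T)/N$ | $0$ | $x\notin g$ |

Here $T$ is the total mass of the first three types. Step 5 ensures that $T\le1/(4N)$, so that each guard has mass at least $3T$.

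*Step 2: Verification of the condition.* Fix a group $m$ and a classifier $f=f_{g,i}$. Let $G=L_m(f)-L_m(f_{m,a_m})$ and $D=D_m(f,f_{m,a_m})$. We show that $D\le\gamma G$. This proves both that $f_{m,a_m}$ is optimal on $m$ and that $m$ is $\gamma$-Bernstein.

If $m\not\subseteq g$, the guards in $m\setminus g$ have total mass $\omega\ge3T$. Then $G\ge\omega-T$ and $D\le\omega+T\le2G$.

If $m=g$, the two classifiers differ only on hidden points, where $f_{m,a_m}$ predicts the more likely label. Hence $G=\beta'D\ge D/\gamma$.

If $m\subsetneq g$, we add the contributions of the contested, penalty and hidden points:
$$\begin{aligned}\gamma G-D\ge{}&-(1+\gamma\beta)\,p\,d_{g,m}+2p\Big[\big(1-\tfrac1\gamma\big)\mu'_g(m)-\big(1+\tfrac1\gamma\big)\mu'_m(m)\Big]\\&+p'\Big[\gamma\beta'\big(\nu_m(m)-\nu_g(m)\big)-\nu_m(m)-\nu_g(m)\Big].\end{aligned}$$
Since $\operatorname{ht}(g)\ge\operatorname{ht}(m)+1$, the first bracket is at least $\alpha(\mu_g(m)-\mu_m(m))$, where $\alpha=(1+1/\gamma)\rho^{\operatorname{ht}(m)}\in[1,2]$. By (10), it is at least $d_{g,m}-8H/k^2$. By Lemma 12, the second bracket is at least $4H$. As $\gamma\beta\le1$, we obtain
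$$\gamma G-D\ge-16Hp/k^2+4Hp'=0.$$

*Step 3: The learner gains nothing on the hidden points.* Let $\mathbf Q_h$ be the joint law of a uniform $a$, a sample from $\mathbf P_{h,a}^{\otimes n}$, and the output $\hat q$. Fix $h\in\mathcal S$ and $m\in\mathcal G$, and put
$$z_j=\sum_{x\in h}\nu_m(x)\,\hat q(m,j,x).$$
On the hidden points of $m$ that lie in $h$, the loss of $\hat q$ minus that of the constant $0$ equals $\beta'p'\big(\sum_{j\ne a_m}z_j-z_{a_m}\big)$. This can be negative only if $\hat a=\arg\max_jz_j$ equals $a_m$.

Fix the other coordinates of $a$. Let $\bar{\mathbf P}$ be obtained from $\mathbf P_{h,a}$ by giving all hidden points of $m$ the label probability $(1-\beta')/2$. It does not depend on $a_m$, and
$$n\,\chi^2(\mathbf P_{h,a}\,\|\,\bar{\mathbf P})=np'\nu_m(m)\frac{4\beta'^2}{1-\beta'^2}\le12Hnp'\beta'^2=\frac H{20000}\le\log M.$$
The likelihood ratio of the sample thus has second moment at most $M$ under $\bar{\mathbf P}^{\otimes n}$. Two applications of the Cauchy–Schwarz inequality bound the conditional probability of $\hat a=a_m$ by
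$$\frac1K\sum_j\sqrt{M\,\bar{\mathbf P}^{\otimes n}(\hat a=j)}\le\sqrt{M/K}=\frac1{20M}.$$

Take a union bound over $m$. With $\mathbf Q_h$-probability at least $19/20$, the learner does no better on the hidden points in $h$ than the constant $0$, hence no better than $f_{h,a_h}$.

Within $h$, the classifier $f_{h,a_h}$ makes no error on the guards, and it loses at most $4p\mu_h(h)/\gamma$ on the penalty points. At a contested point $(h',x,A)$ it predicts $\mathbf 1\{h'=h\}$, which is the more likely label. On the above event, therefore,
$$\Delta_h(\hat q)\ge\beta p\,e_h-\frac{4p\,\mu_h(h)}\gamma,\tag{11}$$
where
$$e_h=\sum_{h'\in\mathcal S}\ \sum_{(x,A):\,x\in h}\pi_{h'}(x,A)\,\big|\hat q(h',x,A)-\mathbf 1\{h'=h\}\big|.$$

*Step 4: Some group loses on the contested points.* Let $u_h=1/20+4\mu_h(h)/(\gamma\beta)$ and $B_h=\{e_h\le u_h\}$. By (10), $\sum_{h\in\mathcal S}u_h\le|\mathcal S|/10$.

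Each contested point $(h,x,A)$ lies in $h$ and in another member $o=o(h,x,A)$ of $\mathcal S$, because its cut splits $\mathcal S$. Its contributions to $e_h$ and $e_o$ add up to $\pi_h(x,A)$. Hence
$$\frac{|\mathcal S|}{10}\ge\sum_he_h\mathbf 1_{B_h}\ge\sum_h\sum_{(x,A)}\pi_h(x,A)\,\mathbf 1_{B_h\cap B_o}.$$
Taking expectations under $\mathbf Q_0$ gives $1/10\ge2\min_h\mathbf Q_0(B_h)-1$. Some $h\in\mathcal S$ therefore has $\mathbf Q_0(B_h^c)\ge9/20$.

For every $a$,
$$\mathrm{KL}\big(\mathbf P_{h,a}^{\otimes n}\,\|\,\mathbf P_{0,a}^{\otimes n}\big)=np\beta\log\frac{1+\beta}{1-\beta}\le3np\beta^2=\frac1{200}.$$
Pinsker's inequality gives $\mathbf Q_h(B_h^c)\ge8/20$. Combining this with (11), with $\mathbf Q_h$-probability at least $7/20$,
$$\Delta_h(\hat q)\ge\frac{\beta p}{20}=c\,\frac{k\gamma}{nH}.\tag{12}$$
The same then holds under $\mathbf P_{h,a}^{\otimes n}$ for at least one $a$.

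*Step 5: Choice of $k$.* We have $T\le C_0\,p\le C_0\gamma^2k^2/n$, where $C_0=M+4\sum_g\mu_g(g)+8HKM$.

If $640H<\kappa<\infty$, take $k=\kappa/2$. Then $C_0$ depends only on $\mathcal G$, and $T\le1/(4N)$ once $n_0$ is large enough.

If $\kappa=\infty$, use the obstruction that works for all $k$, and take $k=\gamma^{-1}\sqrt{n/(4NC_0)}$. Then $T\le1/(4N)$, and $k\ge320H$ for large $n_0$. The bound (12) becomes $c_0/\sqrt n$.

If $\kappa\le640H$, the classical two-point argument suffices. Take two classifiers that differ at a single point of some group. Give this point mass $\gamma^2/(600n)$ and label probability $(1\pm1/\gamma)/2$, and spread the remaining mass over all regions. All groups are $\gamma$-Bernstein, and as in Step 4 the two sample laws are within total variation distance $1/20$. Under one of them, with probability at least $19/40$, the learner gives weight at least $1/2$ to the less likely label. Choosing the other labels so that both classifiers are correct there, its excess is then at least $\gamma/(1200n)\ge c\kappa\gamma/(nH)$. ∎

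## Appendix D. Proof of Proposition 9

Let $\mathcal G$ be laminar. We use a single block and work on the event $\Omega$ of Appendix B.2. By (3) and (4), loss differences on $g$ are estimated within
$$s_g(f,f')=2\sqrt{\varepsilon\hat D_g(f,f')}+4\varepsilon.$$

Assign classifiers $\varphi_g$ from the top of the inclusion forest downwards. A maximal group takes $\varphi_g=\hat f_g$. A child $m$ of $g$ takes $\varphi_m=\hat f_m$ if $\hat L_m(\varphi_g)-\hat L_m(\hat f_m)>s_m(\varphi_g,\hat f_m)$, and $\varphi_m=\varphi_g$ otherwise. At each $x$, predict with the classifier of the smallest group containing $x$.

In both cases $L_m(\varphi_m)\le L_m(\varphi_g)$. Since children are disjoint, induction from the leaves gives $L_g(\hat q)\le L_g(\varphi_g)$ for all $g$.

By construction, $u=\hat L_g(\varphi_g)-\hat L_g(\hat f_g)$ is at most $s_g(\varphi_g,\hat f_g)$. If $g$ is $\gamma_g$-Bernstein, the second part of (6) gives
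$$u\le2\sqrt{\varepsilon(3\gamma_gu+14\gamma_g^2\varepsilon)}+4\varepsilon,$$
so $u\le C\gamma_g\varepsilon$. By (3) and the first part of (6),
$$\Delta_g(\hat q)\le\Delta_g(\varphi_g)\le u+\sqrt{2\varepsilon(2\gamma_gu+4\gamma_g^2\varepsilon)}+\varepsilon\le C\gamma_g\varepsilon.$$

If $\mathcal G$ is not laminar, two of its groups have traces $\{a,c\}$ and $\{b,c\}$ on three points. Sun et al. (2026, Appendix D.1) give distributions on these points under which both groups are $6$-Bernstein for the two constant classifiers. They show that, for every learner, one of these distributions forces an excess risk of order $1/\sqrt n$ on one of the two groups with probability at least $1/4$. This is the negative claim. ∎
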